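# A short proof of equivalent a posteriori error estimates for a fourth-order variational inequality with curvature obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Yang approximated a fourth-order variational inequality with curvature obstacle through an optimal control problem, and gave residual estimators for the error in the $H^1$ and $L^2$ norms. We prove their upper and lower bounds by one short argument that covers both norms. The setting is theirs: a convex polygon, a load in $L^2$, linear elements on a shape-regular mesh for the state and co-state, and piecewise constants on a second mesh for the control. No relation between the two meshes is assumed. As in their theorem, the equivalence of error and estimator holds up to the oscillation of the load and of the multiplier. Their equivalence theorem and a priori theorems are also recovered.

**Keywords:** fourth-order variational inequality; curvature obstacle; optimal control; finite elements; a posteriori error estimator; Caccioppoli inequality

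## 1. Introduction

Fourth-order variational inequalities describe plates whose displacement or curvature is constrained. Brézis and Stampacchia [1] studied regularity for the curvature obstacle. Glowinski, Lions and Trémolières [2] developed penalty and relaxation methods. Brenner, Gedicke, Sung and Zhang [3] gave an a posteriori analysis for the displacement obstacle. Cao and Yang [4] reduced the curvature obstacle problem to a control problem whose optimality system consists of two Poisson equations and a truncation. Their main result, [4, Theorems 5.1–5.4], bounds the finite element error from above and below by residual estimators, in the $H^1$ norm and in the $L^2$ norm.

Estimators of this kind for constrained controls were developed by Li, Liu, Ma and Tang [5], Ge, Liu and Yang [6], and Hintermüller, Hoppe, Iliash and Kieweg [7]. Kohls, Rösch and Siebert [8] gave an abstract theory in which the error is reduced to the residuals of two linear equations and the distance from the discrete control to the projected discrete co-state; see also [9]. To reach the theorem of [4] from such a reduction, one must still estimate the linear residuals in both norms, treat the particular control indicator of [4], and deal with a control that lives on another mesh.

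The purpose of this article is to prove the whole theorem directly, for a convex polygon, an $L^2$ load and a shape-regular state mesh. Three short lemmas take the place of the eleven in [4, Section 5].

1. The control indicator is compared with the error using only two facts: $t\mapsto\max\{t,0\}$ is a contraction, and the discrete residual has mean zero on cells where the control is positive. No variational inequality is tested.
2. The lower bounds for the Poisson residuals, on elements and on edges and in both norms, come from one fixed bump function. The two families of polynomial bubbles and their inverse estimates are not needed.
3. A Caccioppoli inequality bounds the control residual on the state mesh. The corresponding step in [4] treats the discrete control as a polynomial on each state element, which it need not be (Remark 5.2).

The truncation formulas in Sections 2 and 3 are those of [4], and the idea goes back to [1]. Comparing the discrete control with the truncated discrete co-state is the idea of [8], and the mean-zero property is also used in [4, Lemma 5.6]. Lemma 5.2 is a streamlined form of the classical residual technique described by Verfürth [10]. Caccioppoli's inequality is classical, but we have not seen it used as in Lemma 5.3. The only outside results we use are the textbook facts (2.1) and (3.1)–(3.3).

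Section 2 gives the equivalent form of the inequality, and Section 3 its discretization. Section 4 contains the a priori estimates. The main theorem is proved in Section 5.

## 2. The variational inequality and an equivalent form

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain and let $f\in L^2(\Omega)$. We write $\|\cdot\|_{m,A}$ for the norm of $H^m(A)$, and omit $m$ if $m=0$ and $A$ if $A=\Omega$. The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$. We put $a(v,w)=(\nabla v,\nabla w)$ and $t^+=\max\{t,0\}$.

For $g\in L^2(\Omega)$, let $Gg\in H^1_0(\Omega)$ solve $a(Gg,v)=(g,v)$ for all $v\in H^1_0(\Omega)$. The operator $G$ is symmetric. Since $\Omega$ is convex [11],

$$
G:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)\quad\text{is an isomorphism.}\tag{2.1}
$$

Let $K=\{w\in H^2(\Omega)\cap H^1_0(\Omega):\Delta w\le0\}$. The curvature obstacle problem is to find $y\in K$ with

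$$
(\Delta y,\Delta(w-y))\ge(f,w-y)\qquad\forall w\in K.\tag{2.2}
$$

With $K'=\{v\in L^2(\Omega):v\ge0\}$, the associated control problem is

$$
\min_{u\in K'}\ \tfrac12\|u\|^2-(f,y),\qquad y=Gu.\tag{2.3}
$$

**Theorem 2.1.** *Problems (2.2) and (2.3) are equivalent. Their unique solution is given by*

$$
p=Gf,\qquad u=p^+,\qquad y=Gu.\tag{2.4}
$$

**Proof.** By (2.1), $G$ maps $K'$ bijectively onto $K$. Put $y=Gu$ and $w=Gv$, and note that $(f,Gv)=(p,v)$. Then (2.2) becomes $(u-p,v-u)\ge0$ for all $v\in K'$, and the cost in (2.3) becomes $\frac12\|u-p\|^2-\frac12\|p\|^2$. So each problem says that $u$ is the $L^2$ projection of $p$ onto $K'$, which is $p^+$. $\square$

## 3. Finite element approximation

From now on $\Omega$ is a convex polygon. Let $T^h$ be a conforming triangulation with all angles at least $\theta>0$. Let $V^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on $T^h$, and let $G_hg\in V^h$ be the Galerkin approximation of $Gg$.

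We write $h_\tau$ for the diameter of a triangle $\tau$ and $h_l$ for the length of an edge $l$. The function $h$ equals $h_\tau$ on $\tau$, and $h_V=\max h$. Sums over $l$ run over the interior edges of $T^h$. Constants $C$ depend only on $\Omega$ and $\theta$. By the angle condition, the edge lengths and inradius of a triangle are comparable to its diameter, and triangles with a common vertex have comparable diameters.

Let $T^h_U$ be any other partition of $\Omega$ into triangles, with largest diameter $h_U$. Let $U^h$ be the space of piecewise constants on $T^h_U$, and $P$ the $L^2$ projection onto $U^h$.

We use three standard estimates. The first is Poincaré's inequality [12]: if $\bar v$ is the mean of $v\in H^1(\sigma)$ on a triangle $\sigma$, then

$$
\|v-\bar v\|_\sigma\le h_\sigma\|\nabla v\|_\sigma.\tag{3.1}
$$

The second is the Scott–Zhang estimate [13], combined with the scaled trace inequality. There is an operator $I_h:H^1_0(\Omega)\to V^h$ such that, for $s=1,2$ and $v\in H^s(\Omega)\cap H^1_0(\Omega)$,

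$$
\|h^{-s}(v-I_hv)\|^2+\sum_l h_l^{1-2s}\|v-I_hv\|_l^2\le C\|v\|_s^2.\tag{3.2}
$$

The third, needed only for the a priori estimates and in Remark 5.1, is the error bound for Poisson's equation [14]:

$$
\|(G-G_h)g\|_m\le Ch_V^{2-m}\|g\|,\qquad m=0,1.\tag{3.3}
$$

The discrete problem is to minimize $\frac12\|u_h\|^2-(f,y_h)$ over $u_h\in U^h\cap K'$, where $y_h=G_hu_h$.

**Theorem 3.1.** *The discrete problem has the unique solution*

$$
p_h=G_hf,\qquad u_h=(Pp_h)^+,\qquad y_h=G_hu_h.\tag{3.4}
$$

**Proof.** Since $G_h$ is symmetric, $(f,y_h)=(p_h,u_h)=(Pp_h,u_h)$. The cost is therefore $\frac12\|u_h-Pp_h\|^2-\frac12\|Pp_h\|^2$, and it can be minimized cell by cell. $\square$

The identity $y-y_h=G(u-u_h)+(G-G_h)u_h$ and (2.1) give

$$
\|y-y_h\|_m\le C\|u-u_h\|+\|(G-G_h)u_h\|_m,\qquad m=0,1.\tag{3.5}
$$

## 4. A priori error estimates

The next theorem contains [4, Theorems 4.1 and 4.2, Lemma 4.1]. We do not consider the conditional superconvergence result that [4] quotes from the literature.

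**Theorem 4.1.** *For $m=0,1$,*

$$
\begin{aligned}
\|p-p_h\|_m&\le Ch_V^{2-m}\|f\|,\\
\|u-u_h\|&\le C(h_U+h_V^2)\|f\|,\\
\|y-y_h\|_m&\le C(h_U+h_V^{2-m})\|f\|.
\end{aligned}
$$

**Proof.** The first estimate is (3.3). Since $t\mapsto t^+$ and $P$ are contractions,

$$
\|u-u_h\|\le\|p-Pp_h\|\le\|p-Pp\|+\|p-p_h\|,
$$

so the second follows from (3.1) and the first. The third follows from the second, (3.5), (3.3) and $\|u_h\|\le\|p_h\|\le C\|f\|$. $\square$

## 5. Equivalent a posteriori error estimators

Fix $m\in\{0,1\}$, so that both norms are treated together. For $z_h\in V^h$, let $[\nabla z_h\cdot n]$ denote, on an interior edge, the sum of the outward normal derivatives from the two adjacent triangles. For $g\in L^2(\Omega)$, set

$$
j_m(z_h)^2=\sum_l h_l^{3-2m}\|[\nabla z_h\cdot n]\|_l^2,\qquad
\rho_m(g,z_h)^2=\|h^{2-m}g\|^2+j_m(z_h)^2.
$$

Then $\rho_m(f,p_h)$ and $\rho_m(u_h,y_h)$ are the indicators called $\eta_2,\eta_3$ in [4] when $m=1$, and $\hat\eta_2,\hat\eta_3$ when $m=0$.

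The control indicator $\eta_1$ and the oscillation $e$ of the multiplier $u-p$ are

$$
\begin{aligned}
\eta_1&=\|u_h-p_h\|_S,& S&=\{u_h>0\}\cup\{p_h>0\},\\
e&=\|(I-P)(u-p)\|_{\Omega_*},&\Omega_*&=\{u_h>0,\ p_h<0,\ u=0\}.
\end{aligned}
$$

Remark 5.1 discusses these two sets.

Finally, for an integer $N\ge1$, cut each $\tau\in T^h$ into $N^2$ congruent triangles by lines parallel to its sides. Let $\Pi_Ng$ equal the mean of $g$ on each small triangle. The oscillation of the load is

$$
\epsilon_m=\|h^{2-m}(f-\Pi_1f)\|.
$$

### 5.1. Three lemmas

**Lemma 5.1.** *With $D=\|u-u_h\|+\|p-p_h\|$,*

$$
\|u-u_h\|\le\eta_1+\|p-p_h\|,\qquad e-D\le\eta_1\le e+2D.
$$

**Proof.** Outside $S$ we have $u_h=p_h^+=0$. On $S$ we have $|u_h-p_h^+|\le|u_h-p_h|$, because $u_h=u_h^+$. Hence

$$
\|u-u_h\|\le\|p^+-p_h^+\|+\|p_h^+-u_h\|\le\|p-p_h\|+\eta_1.
$$

At a point of $S\setminus\Omega_*$, either $p_h=p_h^+$ or $u=p>0$. In both cases $|u-p_h|\le|p-p_h|$, so

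$$
\|u_h-p_h\|_{S\setminus\Omega_*}\le D.\tag{5.1}
$$

On a cell where $u_h>0$, (3.4) gives $P(u_h-p_h)=0$. Thus on $\Omega_*$,

$$
(u_h-p_h)-(I-P)(u-p)=(I-P)\big((u_h-u)-(p_h-p)\big).
$$

The right side has norm at most $D$, so $\big|\,\|u_h-p_h\|_{\Omega_*}-e\,\big|\le D$. Since $\Omega_*\subset S$, this and (5.1) give the two bounds for $\eta_1$. $\square$

**Lemma 5.2.** *Let $g\in L^2(\Omega)$, $z_h\in V^h$ and $w=Gg-z_h$. Then:*

*(a) $\|w\|_m\le C\rho_m(g,z_h)$, provided that $z_h=G_hg$;*

*(b) $\|h^{2-m}g\|\le C\big(N^2\|w\|_m+\|h^{2-m}(g-\Pi_Ng)\|\big)$ for all $N\ge1$, with $C$ independent of $N$;*

*(c) $j_m(z_h)\le C\big(\|w\|_m+\|h^{2-m}g\|\big)$.*

**Proof.** The jump $[\nabla z_h\cdot n]$ is a constant $J_l$ on each edge $l$. Integration by parts on the triangles gives

$$
a(w,v)=(g,v)-\sum_lJ_l\int_lv\qquad\forall v\in H^1_0(\Omega).\tag{5.2}
$$

(a) By Galerkin orthogonality, (5.2), the Cauchy–Schwarz inequality and (3.2) with $s=2-m$,

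$$
a(w,v)=a(w,v-I_hv)\le C\rho_m(g,z_h)\|v\|_{2-m}.
$$

If $m=1$, take $v=w$. If $m=0$, take $v=Gw$, for which $a(w,v)=\|w\|^2$ and $\|v\|_2\le C\|w\|$.

For (b) and (c), fix a smooth radial function $\Phi\ge0$ with compact support in the open unit disc and $\Phi(0)>0$. For an open disc $B\subset\Omega$ with centre $x_0$ and radius $r$, put $\phi(x)=\Phi((x-x_0)/r)$. By scaling,

$$
\int_B\phi,\qquad\int_{\text{a diameter}}\phi,\qquad\|\phi\|,\qquad\|\nabla\phi\|,\qquad\|\Delta\phi\|
$$

are fixed positive multiples of $r^2$, $r$, $r$, $1$, $r^{-1}$, respectively. Since $a(w,\phi)=(\nabla w,\nabla\phi)=-(w,\Delta\phi)$, both values of $m$ satisfy

$$
|a(w,\phi)|\le Cr^{m-1}\|w\|_{m,B}.\tag{5.3}
$$

(b) Let $\sigma$ be one of the small triangles in $\tau$, let $\bar g$ be the mean of $g$ on $\sigma$, and let $B$ be the inscribed disc of $\sigma$. Then $r$ is comparable to $h_\tau/N$. No edge meets $B$, so (5.2) gives $\bar g\int_B\phi=a(w,\phi)-(g-\bar g,\phi)$. By (5.3),

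$$
\|g\|_\sigma\le Cr|\bar g|+\|g-\bar g\|_\sigma\le C\big(r^{m-2}\|w\|_{m,\sigma}+\|g-\bar g\|_\sigma\big).
$$

Multiply by $h_\tau^{2-m}$, square, and sum over $\sigma$ and $\tau$.

(c) Let $\omega_l$ be the union of the two triangles at $l$. Centre $B$ at the midpoint of $l$ and take $r=\frac12h_l\sin\theta$. Then $B\subset\omega_l$, and $B$ meets no other edge. Now (5.2) and (5.3) give $r|J_l|\le C(r^{m-1}\|w\|_{m,B}+r\|g\|_B)$, whence

$$
h_l^{2-m}|J_l|\le C\big(\|w\|_{m,\omega_l}+\|h^{2-m}g\|_{\omega_l}\big).
$$

The squares of the left sides sum to $j_m(z_h)^2$, and each triangle lies in at most three sets $\omega_l$. $\square$

**Lemma 5.3.** $\ \|h^{2-m}u\|\le C\big(\|y-y_h\|_m+\|h^{2-m}f\|\big)$.

**Proof.** Put $X=\|h^{2-m}u\|$. Since $u=p^+$, we have $u\in H^1_0(\Omega)$ and $\nabla u=\mathbf 1_{\{p>0\}}\nabla p$. Lemma 5.2(b) with $g=u$ and $z_h=y_h$, followed by (3.1), gives

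$$
X\le C_1\big(N^2\|y-y_h\|_m+N^{-1}\|h^{3-m}\nabla u\|\big).\tag{5.4}
$$

Let $\mu$ be the continuous piecewise linear function whose value at each vertex of $T^h$ is the largest $h_\tau^{3-m}$ among the triangles at that vertex. Then $h^{3-m}\le\mu\le Ch^{3-m}$ and $|\nabla\mu|\le Ch^{2-m}$. Testing $-\Delta p=f$ with $\mu^2u$ yields

$$
\|\mu\nabla u\|^2=(f,\mu^2u)-2(\mu\nabla u,u\nabla\mu)\le CX\|h^{4-m}f\|+\tfrac12\|\mu\nabla u\|^2+CX^2.
$$

As $h\le\operatorname{diam}\Omega$, we obtain the Caccioppoli inequality

$$
\|h^{3-m}\nabla u\|\le C_2\big(X+\|h^{2-m}f\|\big).
$$

Insert this in (5.4), fix $N\ge2C_1C_2$, and absorb $X/2$ on the left. $\square$

### 5.2. Equivalence in the $H^1$ and $L^2$ norms

Define the error and the estimator by

$$
\begin{aligned}
E_m&=\|u-u_h\|+\|p-p_h\|_m+\|y-y_h\|_m,\\
\mathcal E_m&=\eta_1+\rho_m(f,p_h)+\rho_m(u_h,y_h).
\end{aligned}
$$

**Theorem 5.1.** *Let $\Omega$ be a convex polygon and $f\in L^2(\Omega)$. Let $T^h$ be a conforming triangulation with angles at least $\theta>0$, and let $T^h_U$ be any partition of $\Omega$ into triangles. For $m=0,1$, the solutions (2.4) and (3.4) satisfy*

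$$
E_m+e\le C\,\mathcal E_m,\qquad\mathcal E_m\le C\,(E_m+e+\epsilon_m),
$$

*where $C$ depends only on $\Omega$ and $\theta$.*

**Proof.** *Upper bound.* Lemma 5.2(a) gives $\|p-p_h\|_m\le C\mathcal E_m$ and $\|(G-G_h)u_h\|_m\le C\mathcal E_m$. Lemma 5.1 then bounds $\|u-u_h\|$, and hence $e\le\eta_1+D$, by $C\mathcal E_m$. The bound for $\|y-y_h\|_m$ follows from (3.5).

*Lower bound.* Lemma 5.1 gives $\eta_1\le e+2E_m$. Put $M=E_m+\epsilon_m$. Lemma 5.2(b) with $(g,z_h)=(f,p_h)$ and $N=1$ gives $\|h^{2-m}f\|\le CM$. Lemma 5.3 then gives $\|h^{2-m}u\|\le CM$, and so

$$
\|h^{2-m}u_h\|\le\|h^{2-m}u\|+C\|u-u_h\|\le CM.
$$

Finally, Lemma 5.2(c) with $(g,z_h)=(f,p_h)$ and $(u,y_h)$ gives $j_m(p_h)+j_m(y_h)\le CM$. $\square$

After squaring, the case $m=1$ is [4, Theorems 5.1 and 5.2], and the case $m=0$ contains [4, Theorems 5.3 and 5.4].

**Remark 5.1.** In the text of [4] available to us, the displayed definitions of the sets contain evident misprints; one of them requires $u_h<0$. Our $S$ and $\Omega_*$ are the sets with which the proofs of [4, Lemmas 5.4 and 5.6] work. Replacing $p_h>0$ by $p_h\ge0$ in $S$, or $p_h<0$ by $p_h\le0$ in $\Omega_*$, does not affect Lemma 5.1.

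If $e$ were integrated over all of $\Omega$, the lower bound would follow from ours, but the upper bound would be false. To see this, take $f=-1$, fix $T^h_U$, and let $h_V\to0$. Then $p<0$ in $\Omega$ and $u=0$, and eventually $u_h=y_h=0$. Hence $\mathcal E_m\to0$ by (3.3) and Lemma 5.2(c), whereas $\|(I-P)(u-p)\|=\|p-Pp\|$ is a fixed positive number.

**Remark 5.2.** If $u_h$ is constant on each triangle of $T^h$, Lemma 5.3 can be skipped: apply Lemma 5.2(b), with $N=1$, and Lemma 5.2(c) to $(u_h,y_h)$, and use $\|Gu_h-y_h\|_m\le CE_m$. For unrelated meshes an additional argument is needed. The bubble construction in [4, (5.15)–(5.18)] implies the inverse inequality $h_\tau\|u_h\|_\tau\le C\|u_h\|_{H^{-1}(\tau)}$, which does not hold uniformly for piecewise constants on a finer mesh. Lemma 5.3 replaces that step, so the theorem holds in the generality in which it was stated.
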